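\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A leave-two-out $\chi^2$ estimate]{A leave-two-out estimate of the chi-square divergence with application to tests of arbitrarily many linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{chi-square divergence, linear constraints, Hotelling's statistic, marginal distributions, Stein's method}
\subjclass{62G10, 62H15, 60F05}

\begin{abstract}
We modify the dual estimate of the $\chi^2$ divergence between a distribution and a set of linear constraints, by adding a penalty and leaving each pair of observations out of the matrix which weights it. Take any finite or countable family of constraints with bounded sum of squares, and any distribution which satisfies them. The studentized estimate is then within $Ck_n^{-1/5}$ of the standard normal law, where $k_n$ is the effective number of constraints and $C$ depends only on the bound. No growth condition, bound on the smallest eigenvalue, symmetry or independence between the constraints is needed. When $k_n/\log^2n\to\infty$, the test detects a penalized divergence at the optimal rate $\sqrt{k_n}/n$ around every null distribution.

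Under moment and anti-concentration conditions the penalty can be dropped, with a number of constraints proportional to $n$. As an application, we test $d$ marginal distributions with $m$ equal cells each. The level is asymptotically exact, uniformly over all joint laws with these marginals, as soon as $m\to\infty$ and $dm=o(n^2)$.
\end{abstract}

\maketitle

\section{Introduction}

The $\chi^2$ divergence is a convenient criterion for testing linear constraints, because its minimum over signed measures is explicit. The difficulty is to calibrate the test when the constraints are many. This paper gives a version of the test whose calibration does not restrict their number. We begin with some notation.

Let $X_1,\dots,X_n$ be an i.i.d.\ sample with law $P$, and write $Pf$ for $\int f\,dP$. Let $f=(f_1,f_2,\dots)$ be a family of $k\le\infty$ real functions, and let $\Omega$ be the set of signed measures $Q$ of total mass 1 with $Qf_r=0$ for all $r$. We test $H_0:P\in\Omega$ against $H_1:P\notin\Omega$. The distance from the hypothesis is
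\[
\chi^2(\Omega,P)=\inf_{Q\in\Omega,\ Q\ll P}\int\Big(\frac{dQ}{dP}-1\Big)^2dP .
\]
For finite $k$, Broniatowski and Leorato \cite{BL} obtain by duality the formula $\chi^2(\Omega,P)=\nu'S^{-1}\nu$, where $\nu$ and $S$ are the mean and the covariance of $f$. Its empirical version $\chi_n^2$ is a multiple of Hotelling's statistic, and an increasing function of the continuous updating criterion of econometrics.

For infinitely many constraints they use a sieve of size $k(n)$, and prove that $(n\chi_n^2-k)/\sqrt{2k}$ is asymptotically normal under $H_0$ \cite[Theorem 3.7]{BL}. They assume a strong approximation of the empirical process and, among other things, that $\lambda_{\min}(S)^{-1}k^{3/2}n^{-1/2}\to0$. Their test of two marginal distributions with $m$ cells each requires $m^3\log^2n=o(n)$ and a joint density bounded from below, as in \cite{BRW}.

Other work follows two main lines. The first takes $k$ small enough for the empirical covariance to be consistent, so that $k=o(n)$; see \cite{DIN,HMV,CPQ} and the recent \cite{EL26}. The normal limits for infinite families in \cite{CF,HBM} are of the same kind, with a penalty large enough to hide the error in the covariance. The second line reaches $k$ proportional to $n$ by imposing a structure on $f(X)$. This vector is a linear image of independent coordinates in \cite{PZ,LAPPW}, and it is symmetric in \cite{BoL}. Neither property follows from $H_0$. One can also estimate the covariance on a separate part of the sample, as is done for two-sample tests in \cite{HSL}, but that part is then lost for the mean.

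We use the whole sample and assume no such structure. Put $Y_i=f(X_i)$ and
\begin{equation}\label{eq:W}
W=\sum_{i\ne j}\Big\langle Y_i,\Big(I+\sum_{l\ne i,j}Y_l\otimes Y_l\Big)^{-1}Y_j\Big\rangle .
\end{equation}
Under $H_0$ this statistic is centered and has an explicit unbiased variance estimate $V$. Our main result, Theorem \ref{th:main}, is that if $\sum_rf_r^2\le B$, then for every $n\ge4$ and every $P\in\Omega$
\begin{equation}\label{eq:intro}
\sup_x\big|\Pr\big(W\le x\sqrt{|V|}\big)-\Phi(x)\big|\le C(B)\,k_n^{-1/5},
\qquad k_n=\sum_r\min(1,n\lambda_r)^2 .
\end{equation}
Here $\Phi$ is the standard normal distribution function and the $\lambda_r$ are the eigenvalues of $P(f\otimes f)$. The number of constraints may be of order $n$, much larger, or infinite. The inverse in \eqref{eq:W} need not be close to any deterministic operator.

The diagonal terms of a quadratic form are also removed in \cite{CQ}, with no weighting matrix. Leave-out weights appear in \cite{PA,FZWZ}, for a diagonal matrix and for small blocks. Our proof follows the use of Stein's method for divergence operators \cite{NP,LMS}, and Chatterjee's idea of controlling the operator norm of a Hessian \cite{Ch09}. The new point is that, for \eqref{eq:W}, all the moment bounds this requires follow from $H_0$ itself.

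Section 2 defines the estimate and studies the effect of deleting observations. Section 3 proves \eqref{eq:intro} and shows that the test has the optimal detection rate, for a penalized divergence, when $k_n/\log^2n\to\infty$. It then treats a fixed infinite family without sieves. Finally it removes the penalty for $k$ proportional to $n$, under moment and anti-concentration conditions; for Gaussian data the resulting test is asymptotically equivalent to Hotelling's. Section 4 deals with marginal distributions. All these results concern the modified statistic, and constraints which contain no unknown parameter. The exponent $1/5$ is not claimed to be optimal.

\section{The definition of the estimator}

\subsection{A penalized version of the $\chi^2$}

We regard $f$ as a map into $\mathbb R^k$ or $\ell^2$, with norm $|\cdot|$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We often use Schur's test: a matrix whose absolute row and column sums are at most $c$ has norm at most $c$. Unless stated otherwise, $n\ge4$ and
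\begin{itemize}
\item[(C1)] $|f|^2\le B$.
\end{itemize}
Any countable family of bounded functions can be rescaled to satisfy (C1), without changing $\Omega$.

Let $\nu=Pf$ and $\Sigma=P(f\otimes f)$, and define $k_n=k_n(P)$ by \eqref{eq:intro}, whether or not $P\in\Omega$. Note that $k_n\le\min(k,nB)$. For finite $k$ and nonsingular $S$, the identity $\Sigma=S+\nu\nu'$ turns \cite[Proposition 3.1]{BL} into
\begin{equation}\label{eq:dual}
\frac{\chi^2(\Omega,P)}{1+\chi^2(\Omega,P)}=\sup_\theta\big\{2\ip\theta\nu-\ip\theta{\Sigma\theta}\big\}.
\end{equation}
We subtract the penalty $|\theta|^2/n$ and multiply by $n$. For any $k\le\infty$ this gives
\begin{equation}\label{eq:Delta}
\Delta=\Delta_n(P)=\sup_\theta\big\{2n\ip\theta\nu-n\ip\theta{\Sigma\theta}-|\theta|^2\big\}
=n^2\ip\nu{(I+n\Sigma)^{-1}\nu}.
\end{equation}
We have $0\le\Delta\le n$, and $\Delta=0$ exactly when $P\in\Omega$. We call $\Delta/n$ the penalized divergence.

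\subsection{The estimator $W$}

Let $A=I+\sum_iY_i\otimes Y_i$. For a set $D$ of indices, a superscript $D$ means that a quantity is computed without the observations in $D$. Vectors indexed by the sample are then given the value zero on $D$. We write $\partial_lF=F-F^l$. Define, for $i\neq j$,
\[
K_{ij}=\ip{Y_i}{(A^{ij})^{-1}Y_j},\qquad u_i=\sum_{j\ne i}K_{ij},\qquad W=\sum_iu_i ,
\]
and
\[
g_i=\partial_iW,\qquad V=\sum_iu_ig_i .
\]
The test rejects $H_0$ when $W>x\sqrt{|V|}$, where $x$ is a normal quantile. Since $A^{ij}$ involves neither $X_i$ nor $X_j$,
\begin{equation}\label{eq:center}
\E\big[K_{ij}\mid (X_l)_{l\ne i}\big]=\E\big[K_{ij}\mid (X_l)_{l\ne j}\big]=0\qquad\text{under }H_0 .
\end{equation}

Let $H$ be the $n\times n$ matrix with entries $\ip{Y_i}{A^{-1}Y_j}$, and let $M=I-H$. Then $0\preceq H\preceq I$. With $\Gamma=(M_{DD})^{-1}$, Woodbury's identity gives
\begin{equation}\label{eq:wood}
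\begin{gathered}
\big(\ip{Y_a}{(A^D)^{-1}Y_b}\big)_{a,b\in D}=\Gamma-I,\\
H^D_{jj'}=H_{jj'}+H_{jD}\Gamma H_{Dj'}\qquad(j,j'\notin D).
\end{gathered}
\end{equation}
In particular
\begin{equation}\label{eq:K}
K_{ij}=\frac{H_{ij}}{M_{ii}M_{jj}-H_{ij}^2}.
\end{equation}
Also $M=(I+G)^{-1}$, where $G=(\ip{Y_i}{Y_j})$. So $W$ and $V$ are computed from $G$ in $O(n^3)$ operations. By (C1) and \eqref{eq:wood}, the following holds with $\delta=1/(1+4B)$:
\begin{equation}\label{eq:L}
M_{DD}\succeq\delta I\qquad\text{whenever }|D|\le4 .
\end{equation}
Throughout, $C$ denotes a constant bounded by $\kappa\delta^{-\kappa}$ for some absolute $\kappa$. In $C_p$, the number $\kappa$ may depend on $p$.

\subsection{Some properties of the estimator}\label{ss:det}

This subsection is deterministic. It uses only $0\preceq H\preceq I$ and \eqref{eq:wood}--\eqref{eq:L}.

Let $O$ be the off-diagonal part of $H$, and let $s_i^2=\sum_jO_{ij}^2$. Then $\|O\|\le1$ and $s_i\le1$. Put
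\[
U=1+\max_i|u_i|,\qquad Z=\sum_i(u_i^2+s_i^2).
\]
Let $w_i=1/M_{ii}$ and $y=Mw$. By \eqref{eq:K}, $K_{ij}=w_iw_jH_{ij}+\psi_{ij}$, where $\psi_{ij}=w_iw_jH_{ij}^2K_{ij}$ satisfies $|\psi_{ij}|\le C|H_{ij}|^3$. Hence
\begin{equation}\label{eq:uy}
u_i=w_i(1-y_i)+\sum_{j\ne i}\psi_{ij},\qquad
W=\sum_iw_i-w'Mw+\sum_{i\ne j}\psi_{ij},
\end{equation}
and $|1-y_i|\le|u_i|+Cs_i^2$.

Now let $|D|\le2$. Put $e_j=w_j^D-w_j$ for $j\notin D$, and $e_j=0$ on $D$. By \eqref{eq:wood}, the matrix $M^D$, bordered with zeros, equals $M-M_{\cdot D}\Gamma M_{D\cdot}$. Therefore
\[
w'M^Dw=w'Mw-y_D'\Gamma y_D,\qquad (M^Dw)_j=y_j+H_{jD}\Gamma y_D\quad(j\notin D).
\]
Apply \eqref{eq:uy} to the reduced sample, with $w+e$ in place of $w$. We get
\begin{equation}\label{eq:WD}
W^D-W=F_0^D+\sum_{j\notin D}F_1^D(j)+\sum_{j,j'\notin D,\ j\ne j'}F_2^D(j,j'),
\end{equation}
where
\begin{align*}
F_0^D&=y_D'\Gamma y_D-\sum_{a\in D}w_a-\sum_{a,b\in D,\ a\ne b}\psi_{ab},\\
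F_1^D(j)&=e_j-2e_j(y_j+H_{jD}\Gamma y_D)-e_j^2M_{jj}^D-2\sum_{a\in D}\psi_{aj},\\
F_2^D(j,j')&=e_je_{j'}H_{jj'}^D+\psi_{jj'}^D-\psi_{jj'} .
\end{align*}
For $D=\{l\}$ and $i\ne l$ we have $y^l=M^l(w+e)$ and $w_i^lw_lH_{il}=K_{il}$. The first formula in \eqref{eq:uy} then gives
\begin{equation}\label{eq:du}
\partial_lu_i=e_iy_i+K_{il}y_l+\psi_{il}-\sum_{j\ne i,l}\big(w_i^lH_{ij}^le_j+\psi_{ij}^l-\psi_{ij}\big).
\end{equation}

\begin{lem}\label{lem:size}
Let $\beta_{il}=|O_{il}|+\sum_j|O_{ij}|O_{jl}^2$. Then
\begin{itemize}
\item[(i)] $\sum_l\beta_{il}^2\le4s_i^2$, \ $\sum_l|O_{il}|\beta_{il}\le2s_i^2$ and $\sum_i|O_{il}|\beta_{il}\le2s_l^2$;
\item[(ii)] $|\partial_lu_i|\le C\beta_{il}(1+|u_i|+|u_l|)$ for $i\ne l$;
\item[(iii)] $\max_l|g_l|\le CU^2$ and $|g|^2\le C\sum_i(u_i^2+u_i^4+s_i^2)\le CU^2Z$;
\item[(iv)] $|\partial_l\sum_is_i^2|\le Cs_l^2$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The matrix $(O_{jl}^2)$ has norm at most 1 by Schur's test. This gives the first bound, and the second follows by the Cauchy--Schwarz inequality. For the third, use $\sum_i|O_{il}O_{ij}|\le1$.

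(ii) Take $D=\{l\}$. The principal $2\times2$ blocks of $M^l$ on indices other than $l$ are Schur complements of blocks in \eqref{eq:L}, so they are $\succeq\delta I$. By \eqref{eq:wood},
\[
|H_{ij}^l-H_{ij}|\le C|H_{il}H_{jl}|,\qquad 0\le e_j\le CH_{jl}^2 .
\]
As a function of the block, $\psi$ has gradient bounded by $C$ times the square of the off-diagonal entry. The mean value theorem gives
\begin{equation}\label{eq:dpsi}
|\psi_{ij}^l-\psi_{ij}|\le C(H_{ij}^2+H_{il}^2H_{jl}^2)(H_{il}^2+H_{jl}^2).
\end{equation}
So the sum in \eqref{eq:du} is at most $C\beta_{il}$ in absolute value. The other terms are at most $C|O_{il}|(1+|u_i|+|u_l|)$.

(iii) For $D=\{l\}$ we have $F_0^l=w_l(y_l^2-1)$ and $|F_1^l(j)|\le CO_{lj}^2(1+|u_j|+|u_l|)$. By \eqref{eq:dpsi}, $\sum|F_2^l|\le Cs_l^2$. Thus
\[
|g_l|\le C\Big(|u_l|+u_l^2+s_l^2+\sum_jO_{lj}^2|u_j|\Big),
\]
and both claims follow, the second by Schur's test.

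(iv) By \eqref{eq:wood},
\[
\|O^l\|_F^2-\|O\|_F^2=-2s_l^2+2w_l(O^3)_{ll}+w_l^2\sum_{j\ne j'}O_{jl}^2O_{j'l}^2,
\]
and $|(O^3)_{ll}|\le\|O\|s_l^2$.
\end{proof}

We also need bounds in operator norm. These depend on cancellations, which the next lemma collects.

Let $\mathcal S$ be a set of at most four labels. A \emph{local function} is a rational function $F$ of a symmetric matrix $x=(x_{ab})_{a,b\in\mathcal S}$ whose denominator is a product of principal minors of $I-x$. When distinct sample indices are substituted for the labels, $F$ is evaluated at the corresponding block of $H$. The quantities $w_j^D$, $H_{jj'}^D$, $\psi_{jj'}^D$ and the entries of $\Gamma$ are local functions.

The \emph{cut} of a nonempty proper subset $R$ of $\mathcal S$ is the set of variables $x_{ab}$ with $a\in R$, $b\notin R$. We say that $F$ \emph{vanishes} on the cut if $F(x)=0$ for every $x\prec I$ at which these variables are zero. It \emph{vanishes twice} if the same is also true of its first derivatives.

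\begin{lem}\label{lem:local}
Let $\mathcal S=\{i,l\}\cup J$ with $|J|\le2$. Let $F$ be a fixed local function which vanishes on every cut, and vanishes twice on the cut of every nonempty $R\subseteq J$. Attach to each label a weight, that is, a function of its index bounded by 1. For $i\ne l$, let $N_{il}$ be the sum of $F$ times the product of the weights, over distinct values outside $\{i,l\}$ of the indices in $J$. Let $N_{ii}=0$. Then $\|N\|\le C$, with $\kappa$ depending only on $F$.
\end{lem}

\begin{proof}
\emph{Reduction to graphs.} Multiply $F$ by a mollified indicator which equals 1 on $\{0\preceq x\preceq(1-\delta)I\}$ and is supported in $\{-I\preceq x\preceq(1-\delta/2)I\}$. By \eqref{eq:L} this does not change $N$, and it preserves the vanishing properties. The new $F$ is smooth with compact support, and its derivatives of any fixed order are bounded polynomially in $1/\delta$. Its Fourier transform therefore satisfies
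\begin{equation}\label{eq:fourier}
\int|\widehat F(\xi)|(1+|\xi|)^{18}\,d\xi\le C .
\end{equation}

For a function $h$ of a real variable $t$, put $\pi_0h=h(0)$, $\pi_1h=h'(0)t$ and $\pi_2h=h-\pi_0h-\pi_1h$. Decomposing in each off-diagonal variable, write $F=\sum_\tau F_\tau$, where $\tau$ assigns 0, 1 or 2 to each pair of labels. View $\tau$ as a multigraph on $\mathcal S$. By hypothesis, $F_\tau=0$ unless
\begin{equation}\label{eq:graph}
\tau\text{ is connected, and at least two edges leave each nonempty }R\subseteq J .
\end{equation}

By Fourier inversion, $F_\tau$ is an integral against $\widehat F$ of products with one factor for each variable. The diagonal variables give weights of modulus 1. An off-diagonal variable $t$ gives $1$, $\mathrm i\xi t$ or $t\rho_\xi(t)$, according to its multiplicity, where
\[
\rho_\xi(t)=(e^{\mathrm i\xi t}-1-\mathrm i\xi t)/t,\qquad |\rho_\xi(t)+\xi^2t/2|\le|\xi|^3t^2 .
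\]
By Schur's test the matrix $(\rho_\xi(O_{ab}))$ has norm at most $\xi^2+|\xi|^3$. So a single edge carries the matrix $\mathrm i\xi O$, and a double edge carries the two matrices $O$ and $(\rho_\xi(O_{ab}))$.

Indices joined by an edge are automatically distinct, since $O$ has zero diagonal. For the other pairs insert the factor $1-I_{ab}$ and expand. This can only add edges carrying the identity matrix, which preserves \eqref{eq:graph}. There are at most six pairs, so by \eqref{eq:fourier} it remains to prove the following claim. If a multigraph satisfies \eqref{eq:graph}, and its edges carry contractions and its vertices carry weights, then the unrestricted sum over the indices in $J$ is a contraction in $(i,l)$. Bounds of this kind are given in \cite{MS}; here is a direct proof.

\emph{The graphs.} An entrywise product of contractions is a contraction. If it has at least two factors, its absolute row and column sums are at most 1. This settles $J=\emptyset$. Otherwise one of three cases occurs.

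First, some vertex of $J$ has a single neighbour. It is joined to it by at least two edges, and summing it out produces a weight at that neighbour. The smaller graph satisfies \eqref{eq:graph}.

Second, no vertex of $J$ has a single neighbour, and one has exactly two. Summing it out produces a product of contractions, which is a new edge between these neighbours. The other vertex of $J$, if any, keeps at least two edges, so \eqref{eq:graph} holds again.

Third, $J=\{j,j'\}$ and both vertices have three neighbours. Merge parallel edges, and use that the matrix on $jj'$ is a contraction. The entry $(i,l)$ is then bounded in modulus by
\[
\Big(\sum_j|T^{(1)}_{ij}T^{(2)}_{jl}|^2\Big)^{1/2}\Big(\sum_{j'}|T^{(3)}_{ij'}T^{(4)}_{j'l}|^2\Big)^{1/2}
\]
for some contractions $T^{(1)},\dots,T^{(4)}$. By the Cauchy--Schwarz inequality this bound has row and column sums at most 1, and Schur's test applies.
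\end{proof}

\begin{prop}\label{prop:stable}
We have $\sum_l(\partial_lV)^2+\sum_l(\partial_lZ)^2\le CU^6Z$.
\end{prop}

\begin{proof}
Let $\partial u$ and $\partial g$ be the matrices $(\partial_lu_i)$ and $(\partial_lg_i)$. We first show that
\begin{equation}\label{eq:op}
\|\partial u\|\le CU,\qquad\|\partial g\|\le CU^2 .
\end{equation}
The diagonal entries are $u_i$ and $g_i$, which obey these bounds. Off the diagonal we treat the $y_a$ as free variables and apply Lemma \ref{lem:local} to each coefficient. Each factor $y_a$ is $CU$ times a weight.

The expression \eqref{eq:du} has degree 1 in $y$. Its first three terms vanish when $H_{il}=0$. The summand vanishes on the cut of $\{i\}$, where $H_{ij}^l=H_{ij}=0$. It vanishes on the cut of $\{l\}$, where deleting $l$ has no effect. It vanishes twice on the cut of $\{j\}$, because $e_j$ is of second order and the $\psi$ are of third order there. This proves the first bound.

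For $i\ne l$,
\[
\partial_lg_i=(W^{il}-W)-(W^i-W)-(W^l-W).
\]
Insert \eqref{eq:WD}, which has degree 2 in $y$. Each of $F_1^D$ and $F_2^D$ vanishes twice on the cut of any nonempty set of its summation indices. For one index the reason is the one just given. For $\{j,j'\}$, \eqref{eq:wood} shows that the blocks of $H^D$ and $H$ on $\{j,j'\}$ differ at second order. It follows that the terms of $W^i-W$ in which a summation index equals $l$ satisfy the hypotheses of Lemma \ref{lem:local}. The same holds with $i$ and $l$ exchanged.

The remaining terms are $F_r^{il}-F_r^i-F_r^l$, for $r=0,1,2$. We only have to check the cuts which separate $i$ from $l$. On the cut of $\{l\}$ we have $F_r^{il}=F_r^i$ and $F_r^l=0$, and symmetrically on the cut of $\{i\}$. On the cuts of $\{i,j\}$ and $\{i,j'\}$ we have $H_{jj'}^D=0$ for every $D\subseteq\{i,l\}$, so all three functions $F_2$ vanish. This proves \eqref{eq:op}.

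Finally,
\begin{align*}
\partial_lV&=\ip{\partial_lu}g+\ip u{\partial_lg}-\ip{\partial_lu}{\partial_lg},\\
\partial_l|u|^2&=2\ip u{\partial_lu}-|\partial_lu|^2 .
\end{align*}
By Lemma \ref{lem:size}, $\|\partial u\|_F^2\le CU^2Z$. Hence
\[
\sum_l(\partial_lV)^2\le3\big(\|\partial u\|^2|g|^2+\|\partial g\|^2|u|^2+\|\partial g\|^2\|\partial u\|_F^2\big)\le CU^6Z .
\]
The bound for $Z$ follows in the same way, together with Lemma \ref{lem:size}(iv).
\end{proof}

\section{Test of a set of linear constraints}

\subsection{Any number of bounded constraints}

\subsubsection{Notation and basic properties}

Let $\sigma^2=\Var W$. The first lemma explains the role of $k_n$.

\begin{lem}\label{lem:kn}
For every $P$ we have $\E\sum_is_i^2\le2k_n$. Under $H_0$ we have $\sigma^2\ge k_n/4$.
\end{lem}

\begin{proof}
Split each $Y_i$ along the eigenspaces of $\Sigma$ with $n\lambda_r\ge1$, of total dimension $k'$, and their orthogonal complement. The Gram matrix splits as $G=G_1+G_2$. The matrix $(I+G_2)^{-1}-M$ has norm at most 1 and rank at most $k'$. The resolvent identity gives
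\[
\|(I+G_2)^{-1}-(I+\diag G_2)^{-1}\|_F\le\|G_2-\diag G_2\|_F .
\]
Now $\|O\|_F$ is the distance from $M$ to the diagonal matrices. Hence
\[
\E\|O\|_F^2\le2k'+2n^2\sum_{n\lambda_r<1}\lambda_r^2=2k_n .
\]

Under $H_0$, \eqref{eq:center} gives $\E W=0$ and $\E[W\mid X_1,X_2]=2\ip{Y_1}{\Xi Y_2}$, where $\Xi=\E(A^{12})^{-1}$. These conditional expectations, over all pairs of indices, are orthogonal components of $W$. So
\begin{equation}\label{eq:varlow}
\sigma^2\ge2n(n-1)\,\|\Sigma^{1/2}\Xi\Sigma^{1/2}\|_F^2 .
\end{equation}
The inverse is operator convex, so $\Xi\succeq(I+n\Sigma)^{-1}$. The Frobenius norm is increasing on positive operators. The right side of \eqref{eq:varlow} is therefore at least $\sum_r(n\lambda_r)^2/(1+n\lambda_r)^2\ge k_n/4$.
\end{proof}

Put $\Lambda=n^2\ip\nu{A^{-1}\nu}$ and $z_i=n\ip{Y_i}{A^{-1}\nu}$. Then $\sum_iz_i^2\le\Lambda$, and $\Lambda=0$ under $H_0$. For $D=\{i,l\}$, Woodbury's identity gives
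\begin{equation}\label{eq:zeta}
\zeta_{il}:=\E\big[K_{il}\mid(X_j)_{j\ne l}\big]=\frac{(\Gamma z_D)_i}n,\qquad
|\zeta_{il}|\le\frac Cn(|z_i|+|z_l|).
\end{equation}

The next lemma replaces the usual assumptions on the law of $f(X)$. Its proof is a moment recursion in the spirit of \cite{Ch07}.

\begin{lem}\label{lem:mom}
For every $P$ and every even $p\ge2$,
\[
\E\sum_iu_i^p\le C_p\big(k_n+\E\Lambda^{p/2}\big).
\]
\end{lem}

\begin{proof}
All the variables are bounded. Since $u_i^l$ does not depend on $X_l$,
\[
\E\sum_iu_i^p=\E\sum_{i\ne l}K_{il}\big(u_i^{p-1}-(u_i^l)^{p-1}\big)+\E\sum_{i\ne l}\zeta_{il}(u_i^l)^{p-1}.
\]
By Lemma \ref{lem:size}(i) and (ii), the first sum is at most
\[
C_p\sum_{i,l}|O_{il}|\beta_{il}(1+|u_i|+|u_l|)^{p-1}\le C_p\sum_is_i^2(1+|u_i|^{p-1}).
\]
By Young's inequality and $s_i\le1$, this is at most $C_p\sum_is_i^2+\frac14\sum_iu_i^p$.

The same lemma gives $|u_i^l|\le C(s_i+|u_i|+|u_l|)$. By \eqref{eq:zeta} and Young's inequality, the second sum is at most $C_p\sum_iz_i^p+\frac14\sum_i(s_i^2+u_i^p)$. Move the terms $u_i^p$ to the left side, and use $\sum_iz_i^p\le\Lambda^{p/2}$ and Lemma \ref{lem:kn}.
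\end{proof}

\subsubsection{Convergence in distribution under $H_0$}

\begin{thm}\label{th:main}
Let $f$ be a finite or countable family satisfying {\rm(C1)}, let $n\ge4$, and let $P\in\Omega$ be a probability measure with $\Sigma\ne0$. Then $\E W=0$ and $\E V=\sigma^2$. Each of the quantities
\[
\E\Big|\frac V{\sigma^2}-1\Big|,\quad
\sup_x|\Pr(W\le x\sigma)-\Phi(x)|,\quad
\sup_x\big|\Pr\big(W\le x\sqrt{|V|}\big)-\Phi(x)\big|
\]
is at most $Ck_n^{-1/5}$, where $C$ depends only on $B$, and at most polynomially.
\end{thm}

\begin{proof}
By \eqref{eq:center}, $\E[u_i\varphi(W^i)]=0$ for every continuous $\varphi$. So
\begin{equation}\label{eq:stein}
\E[W\varphi(W)]=\E\sum_iu_i\big(\varphi(W)-\varphi(W-g_i)\big).
\end{equation}
In particular $\E W=0$ and $\E W^2=\E V$.

Suppose first that $k_n<1$. Lemmas \ref{lem:size}(iii), \ref{lem:kn} and \ref{lem:mom} give $\E|V|\le Ck_n\le C\sigma^2$, and the other two bounds are trivial.

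Let $k_n\ge1$. By Lemma \ref{lem:mom}, $\E Z\le Ck_n$ and $\E U^{60}\le Ck_n$. Hence
\[
\E[U^6Z]\le(\E U^{12})^{1/2}(\E Z^2)^{1/2}\le Ck_n^{1/10}(\E Z^2)^{1/2}.
\]
The Efron--Stein inequality states that $\Var F\le\sum_l\E(F-F^l)^2$ whenever $F^l$ does not depend on $X_l$ \cite[Theorem 3.1]{BLM}. With Proposition \ref{prop:stable} it gives
\[
\E Z^2\le Ck_n^2+Ck_n^{1/10}(\E Z^2)^{1/2},
\]
so that $\E Z^2\le Ck_n^2$ and $\E[U^6Z]\le Ck_n^{11/10}$. The same inequality now gives $\Var V\le Ck_n^{11/10}$. Since $\sigma^2\ge k_n/4$,
\begin{equation}\label{eq:Vcons}
\E|V/\sigma^2-1|\le Ck_n^{-9/20}.
\end{equation}

Let $h$ be 1-Lipschitz. Stein's equation $\varphi'(x)-x\varphi(x)=h(x)-\int h\,d\Phi$ has a solution with $|\varphi'|\le1$ and $|\varphi''|\le2$ \cite[Lemma 2.4]{CGS}. Apply \eqref{eq:stein} to $\varphi(\cdot/\sigma)$ and use Taylor's formula:
\[
\Big|\E h(W/\sigma)-\int h\,d\Phi\Big|\le\E\Big|\frac V{\sigma^2}-1\Big|+\frac1{\sigma^3}\E\sum_i|u_i|g_i^2 .
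\]
By Lemma \ref{lem:size}(iii), $\sum_i|u_i|g_i^2\le CU^3Z$. So the right side is at most $Ck_n^{-2/5}$. Approximating the indicator of a half-line by ramps of width $k_n^{-1/5}$ gives the second bound.

For the third, let $\epsilon=k_n^{-1/5}/2$. By \eqref{eq:Vcons}, $\Pr(|V/\sigma^2-1|>\epsilon)\le Ck_n^{-1/4}$. It remains to note that $\sup_x|\Phi(x\sqrt{1\pm\epsilon})-\Phi(x)|\le\epsilon$.
\end{proof}

\subsubsection{Behaviour under $H_1$}

\begin{thm}\label{th:power}
Assume {\rm(C1)}. For every $P\notin\Omega$ and every $x\ge0$,
\[
\Pr\big(W\le x\sqrt{|V|}\big)\le C(1+x^2)\Big(\frac{k_n+\Delta}{\Delta^2}\Big)^{1/4}.
\]
In particular, for fixed $B$, the power tends to 1 when $\Delta/\sqrt{1+k_n}\to\infty$.
\end{thm}

\begin{proof}
Let $\epsilon=\sqrt{k_n+\Delta}/\Delta$. We may assume $\epsilon\le1$, so that $\Delta\ge1$ and $\Delta^2\ge k_n$.

We first compare $\Lambda$ with $\Delta$. Let $\theta=n(I+n\Sigma)^{-1}\nu$. Then
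\[
\Delta=n\ip\theta\nu=|\theta|^2+n\E\ip\theta{Y_1}^2=\E\ip\theta{A\theta},\qquad \ip\theta{Y_1}^2\le B\Delta .
\]
Hence $\E\ip\theta{A\theta}^2\le C\Delta^2$. Let $\xi_i=\ip\theta{Y_i}Y_i-\Sigma\theta$ and $\xi=\sum_i\xi_i$. The $\xi_i$ are independent and centered, so
\[
\E|\xi|^4\le n\E|\xi_1|^4+3(n\E|\xi_1|^2)^2\le C\Delta^2 .
\]
Since $n\nu=A\theta-\xi$ and $A\succeq I$, we have $\Lambda\le2\ip\theta{A\theta}+2|\xi|^2$. By the Cauchy--Schwarz inequality, $\Lambda\ge\Delta^2/\ip\theta{A\theta}$. Therefore
\begin{equation}\label{eq:Lambda}
\E\Lambda^2\le C\Delta^2,\qquad\Pr(\Lambda\le t\Delta)\le Ct^2\quad(t>0).
\end{equation}
Lemmas \ref{lem:mom} and \ref{lem:size}(iii) now give $\E|u|^2\le C(k_n+\Delta)$ and $\E|g|^2\le C\Delta^2$. So $\E|V|\le C\epsilon\Delta^2$.

Next we compare $W$ with $\Lambda$. Put
\[
\tilde u_i=\sum_{j\ne i}\ip{Y_i-\nu}{(A^{ij})^{-1}(Y_j+\nu)},\qquad
W_0=\sum_{i\ne j}\ip\nu{(A^{ij})^{-1}\nu},
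\]
so that $\sum_i\tilde u_i=W-W_0$. The variable $\tilde u_i$ is $u_i+\sum_{j\neq i}\zeta_{ij}$ minus its conditional mean given $(X_l)_{l\ne i}$. By \eqref{eq:zeta}, $\E|\tilde u|^2\le C(k_n+\Delta)$. Woodbury's identity gives
\[
n^2\ip\nu{(A^D)^{-1}\nu}=\Lambda+z_D'\Gamma z_D .
\]
It follows that $|W_0-\Lambda|\le C\Lambda/n$, whose mean square is at most $C$. It also follows that $\Lambda+w_iz_i^2$ does not depend on $X_i$. Thus
\[
\E(W-\Lambda)^2=\E\sum_i\tilde u_i(g_i+w_iz_i^2)+\E[(W_0-\Lambda)(W-\Lambda)].
\]
By the Cauchy--Schwarz inequality, and since $\epsilon\Delta^2\ge1$, we get $\E(W-\Lambda)^2\le C\epsilon\Delta^2$.

If $W\le x\sqrt{|V|}$, then $\Lambda\le t\Delta$, or $|W-\Lambda|\ge t\Delta/2$, or $x\sqrt{|V|}\ge t\Delta/2$. The total probability of these events is at most $Ct^2+C(1+x^2)\epsilon/t^2$. Take $t=\epsilon^{1/4}$.
\end{proof}

The order $\sqrt{k_n}$ cannot be improved, even if the null distribution is known. The proof is the classical one by random signs \cite{IS}.

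\begin{thm}\label{th:lower}
Let $f$ and the probability measure $P_0\in\Omega$ depend on $n$. Assume {\rm(C1)} with fixed $B$, and $k_n(P_0)/\log^2n\to\infty$. Let $t_n\to0$, and let $\mathcal P_n$ be the set of laws $P$ with $\frac12\le dP/dP_0\le\frac32$ and $\Delta_n(P)\ge t_n\sqrt{k_n(P)}$. Then every sequence of tests $\phi_n$ satisfies
\[
\inf_{P\in\mathcal P_n}\E_P\phi_n\le\E_{P_0}\phi_n+o(1).
\]
\end{thm}

\begin{proof}
We may assume $t_n\ge1/n$. Let $k_n$ and $\Sigma$ refer to $P_0$. Let $v_r$ be orthonormal eigenvectors of $\Sigma$ with $\lambda_r>0$. The functions $\varphi_r=\ip f{v_r}/\sqrt{\lambda_r}$ are centered and orthonormal in $L_2(P_0)$. With independent random signs $\varepsilon_r$, put
\[
\tau_r=\frac{n\lambda_r}{1+n\lambda_r},\qquad a_r^2=\frac{10\,t_n\tau_r}{n\sqrt{k_n}},\qquad h=\sum_r\varepsilon_ra_r\varphi_r .
\]
Let $\gamma$ be obtained by clipping $h$ to $[-\frac14,\frac14]$ and then centering under $P_0$. At every point, $\sum_ra_r^2\varphi_r^2\le10t_nB/\sqrt{k_n}=o(1/\log n)$. By Hoeffding's inequality, $\E P_0(\gamma-h)^2$ tends to zero faster than any power of $n$. Condition the signs on the event $P_0(\gamma-h)^2\le n^{-4}$, whose probability tends to 1, and let $dP=(1+\gamma)\,dP_0$.

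We have $P(f\otimes f)\preceq\frac32\Sigma$ and $k_n/4\le\sum_r\tau_r^2\le k_n$. So $k_n(P)\le\frac94k_n$, and
\[
\Delta_n(P)\ge\tfrac23\,n\sum_r\tau_r(P_0\gamma\varphi_r)^2\ge(\tfrac53-o(1))\,t_n\sqrt{k_n}.
\]
Thus $P\in\mathcal P_n$ for large $n$. Let primes denote independent copies. Under $P_0^n$, the likelihood ratio of the mixture of the laws $P^n$ has second moment
\[
\E(1+P_0\gamma\gamma')^n\le(1+o(1))\prod_r\cosh(na_r^2)\le(1+o(1))e^{50t_n^2}\to1 .
\]
Here we used $P_0\gamma\gamma'=P_0hh'+O(n^{-2})$ and then removed the conditioning. So the total variation distance between the mixture and $P_0^n$ tends to zero.
\end{proof}

\subsection{Infinite number of linear constraints, without sieves}

For a fixed infinite family, $k_n$ tends to infinity by itself, and (C1) can be relaxed.

\begin{thm}\label{th:infinite}
Let $f$ and $P$ be fixed, with $P|f|^2<\infty$. Let $t_n\ge1$ satisfy
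\[
t_n=o(n),\qquad \frac n{t_n}\,P\big(|f|^2\mathbf 1\{|f|^2>t_n\}\big)\to0,
\]
and compute $W$ and $V$ from $f/\sqrt{t_n}$. If $P\in\Omega$ and the $f_r$ span an infinite-dimensional subspace of $L_2(P)$, then $\Pr(W\le x\sqrt{|V|})\to\Phi(x)$ for all $x$. If $P\notin\Omega$, this probability tends to 0.
\end{thm}

If $|f|$ is bounded one can take $t_n$ constant. If $P|f|^4<\infty$ one can take $t_n=\sqrt n$.

\begin{proof}
Let $Y=f(X_1)/\sqrt{t_n}$ and $Y'=Y\mathbf 1\{|Y|\le1\}$. By assumption, $\pi=\E|Y|^2\mathbf 1\{|Y|>1\}$ is $o(1/n)$.

Under $H_0$, $\mu=\E Y'$ satisfies $|\mu|\le\pi$. If $\mu\neq0$, add mass $|\mu|$ at $-\mu/|\mu|$ to the law of $Y'$, and renormalize. The resulting law is centered and supported in the unit ball. It is within $2\pi$ of the law of $Y$ in total variation, so we may suppose that the sample comes from it. Its covariance differs from $\Sigma/t_n$ by $o(1/n)$ in norm. Since $\Sigma$ has infinite rank and $n/t_n\to\infty$, the corresponding $k_n$ tends to infinity. Apply Theorem \ref{th:main} with $B=1$.

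Under $H_1$, apply Theorem \ref{th:power} to $Y'$. We have $k_n\le n$. Taking $\theta=c\sqrt{t_n}\,Pf$ in \eqref{eq:Delta}, with $c>0$ small, shows that $\liminf\Delta/n>0$.
\end{proof}

\subsection{Finite number of linear constraints, without penalty}

In this subsection $k=k(n)<n$, the matrix $\Sigma$ is nonsingular, and we take $A=\sum_iY_iY_i'$. Then $W$ and $V$ are invariant under invertible linear transformations of $f$. The matrix $H$ is the projection on the column space of the $n\times k$ data matrix, and
\[
\sum_{i,j}H_{ij}=n\chi_n^2/(1+\chi_n^2).
\]
Both $f$ and $P$ may depend on $n$. We replace (C1) by the following conditions, where $L$ does not depend on $n$, and $\theta$ ranges over all vectors with $\theta'\Sigma\theta=1$.
\begin{itemize}
\item[(C2)] $P(f'\Sigma^{-1}f/k)^q\le L$.
\item[(C3)] $P(|\theta'f|\le t)\le Lt$ for all $t>0$, and $\limsup k/n<1$.
\item[(C4)] $P(|\theta'f|\ge1/L)\ge1/L$, and $k\le c(L)\,n$.
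\end{itemize}

\begin{thm}\label{th:finite}
There are an absolute constant $q$ and, for each $L$, a constant $c(L)>0$ with the following property. Let $P\in\Omega$ and $k\to\infty$. Assume {\rm(C2)}, and either {\rm(C3)} or {\rm(C4)}. Then $W/\sqrt V$ is defined with probability tending to 1, and it converges in distribution to $N(0,1)$. Moreover $V/\sigma_n^2\to1$ in probability for some constants $\sigma_n$.
\end{thm}

\begin{proof}
By invariance let $\Sigma=I$. Let $\omega=k^\eta$, where the absolute constant $\eta\in(0,\frac12)$ is chosen at the end. Take $q>1+1/\eta$.

\emph{Truncation.} By (C2), $\pi=P(|f|^2>n\omega)$ satisfies $n\omega\pi\le Lk^{1-\eta(q-1)}\to0$. Let $P_1$ be $P$ conditioned on $|f|^2\le n\omega$. Then $|P_1f|=O(\sqrt\pi)$. By (C3) or (C4), the eigenvalues of $\Sigma_1=P_1ff'$ are bounded away from zero. Put $\vartheta=\Sigma_1^{-1}P_1f$. We have $|\vartheta'f|=O(\sqrt{n\omega\pi})=o(1)$ almost surely under $P_1$, and $P_1(\vartheta'f)^2=O(\pi)=o(1/n)$.

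So the law $P_2$ proportional to $(1-\vartheta'f)\,dP_1$ is a probability measure in $\Omega$, and the total variation distance between $P_2^n$ and $P^n$ tends to zero. Also $dP_2/dP\le1+o(1)$. Replace $P$ by $P_2$ and standardize again. After enlarging $L$, in a way depending only on $L$, we may assume that $\Sigma=I$, that $|f|^2\le Ln\omega$, and that the probability bound in (C3) or (C4) still holds.

\emph{The smallest eigenvalue.} Bounds of the following kind are in \cite{KM,Mou}; we give the short argument we need. Fix $D$ with $|D|=4$. By Chernoff's inequality, $\tr A^D\le3n^2$ except with probability $e^{-n/(L\omega)}$. Suppose that this holds and that $\theta'A^D\theta\le t^2n$ for a unit vector $\theta$, where $t\le\frac12$. Let $\rho=t\sqrt{k/(3n)}$. The average of $v'A^Dv$ over the ball of radius $\rho$ around $\theta$ is at most $2t^2n$. So at least half of this ball lies in
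\[
\{v:\tfrac12\le|v|\le2,\ v'A^Dv\le4t^2n\}.
\]
By Markov's inequality for the volume of this set, the event under consideration has probability at most
\begin{equation}\label{eq:vol}
2\Big(\frac{12n}{t^2k}\Big)^{k/2}\sup_{|v|\ge1/2}\Pr(v'A^Dv\le4t^2n).
\end{equation}

Under (C3), $\E\exp(-(v'Y_1)^2/t^2)\le2Lt$, so the supremum is at most $e^{4n}(2Lt)^{n-4}$. Then \eqref{eq:vol} is at most $L_1^nt^{n-4-k}$, with $L_1$ depending only on $L$. This is exponentially small for a small fixed $t$.

Under (C4), $v'A^Dv\le4t^2n$ implies that at most $16L^2t^2n$ of the numbers $|v'Y_i|$, $i\notin D$, reach $1/(2L)$. For small $t=t(L)$, the binomial tail bound shows that the supremum is at most $e^{-(n-4)/(8L)}$. So \eqref{eq:vol} is exponentially small if $c(L)$ is small enough.

Let $\mathcal G$ be the event that $A^D\succeq t^2nI$ for all $|D|\le4$. In both cases $\Pr(\mathcal G^c)$ tends to zero faster than any power of $n$. On $\mathcal G$, \eqref{eq:wood} gives \eqref{eq:L} with $1/\delta=1+4L\omega/t^2$.

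\emph{The normal approximation.} For $|D|\le2$, set $K_{ij}^D$ to zero unless $A^{D\cup\{i,j\}}\succeq t^2nI$, and build $u$, $W$, $g$, $V$ from these variables. Nothing changes on $\mathcal G$. The new variables are bounded by a fixed power of $n$. They satisfy \eqref{eq:center} exactly, because the added condition involves neither $X_i$ nor $X_j$.

Lemma \ref{lem:kn} holds with $k$ in place of $k_n$. Indeed $\sum_is_i^2\le\tr H\le k$. Next, \eqref{eq:varlow} holds with
\[
\Xi=\E\big[(A^{12})^{-1}\mathbf 1\{A^{12}\succeq t^2nI\}\big].
\]
From $(A^{12})^{-1}\succeq2I/n-A^{12}/n^2$ we get $\Xi\succeq I/(2n)$ for large $n$. So $\sigma^2\ge k/4$.

Under $H_0$, the proofs of Lemma \ref{lem:mom} and Theorem \ref{th:main} use only three facts about the statistic: \eqref{eq:center}, Lemma \ref{lem:kn}, and the inequalities of Section \ref{ss:det}. These inequalities hold on $\mathcal G$. The complement of $\mathcal G$ contributes $o(1)$ to each expectation in those proofs, and this is absorbed in the constants. The three bounds of Theorem \ref{th:main} therefore hold with $\kappa\delta^{-\kappa}k^{-1/5}=O(k^{\kappa\eta-1/5})$. Choose $\eta<1/(5\kappa)$.
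\end{proof}

\begin{rem}
The probability bound in (C3) holds when the standardized linear combinations of the constraints have uniformly bounded densities. The one in (C4) holds when they have uniformly bounded fourth moments, by the Paley--Zygmund inequality. Condition (C2) does not ask $f'\Sigma^{-1}f/k$ to concentrate.
\end{rem}

For Gaussian data, Hotelling's test is uniformly most powerful among invariant tests \cite[Chapter 5]{And}. In that case the modification costs no power in the limit.

\begin{prop}
Let $f(X_1)$ have law $N(\nu,S)$ with $S$ nonsingular. Assume $k\to\infty$, $k/n\to c\in[0,1)$ and $n\nu'S^{-1}\nu=O(\sqrt k)$. Then
\[
\frac W{\sqrt V}-\frac{n\chi_n^2/(1+\chi_n^2)-k}{\sqrt{2k(1-c)}}\to0\quad\text{in probability}.
\]
\end{prop}

\begin{proof}
Take $S=I$, and first $\nu=0$. For each unit vector $v$, the variable $v'Hv$ has the law $\mathrm{Beta}(k/2,(n-k)/2)$. So the second fraction is asymptotically $N(0,1)$. By concentration of this law, polarization and a union bound, $\max_{i,j}|H_{ij}-cI_{ij}|\to0$ in probability. By \eqref{eq:K},
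\[
\sum_{i\ne j}\big(K_{ij}-(1-c)^{-2}H_{ij}\big)^2=o_P(k).
\]
Multiplying the $Y_i$ by independent signs $\varepsilon_i$ preserves their law, and multiplies $K_{ij}$ and $H_{ij}$ by $\varepsilon_i\varepsilon_j$. Computing the variance over the signs, we get
\[
W=(1-c)^{-2}\sum_{i\ne j}H_{ij}+o_P(\sqrt k).
\]
Theorem \ref{th:finite} applies and forces $\sigma_n\sim(1-c)^{-2}\sqrt{2k(1-c)}$. This proves the claim for $\nu=0$.

For $\nu\ne0$, by invariance we may take $\nu$ uniform on the sphere of radius $|\nu|$. Under the null law, the likelihood ratio of this mixture has second moment at most $\exp(n^2|\nu|^4/(2k))=O(1)$. The claim follows by contiguity.
\end{proof}

\section{Application: testing marginal distributions}

We return to the penalized statistic \eqref{eq:W}. Let $P$ be a law on $[0,1]^d$, and let $H_0$ state that its $d$ marginals are uniform. A test of any prescribed continuous marginals reduces to this case. The law $P$ need not have a density.

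Divide $[0,1]$ into $m\ge2$ intervals $I_1,\dots,I_m$ of equal length, and take the $k=dm$ functions
\[
f_{j,r}(x)=d^{-1/2}\big(\mathbf 1\{x_j\in I_r\}-1/m\big).
\]
They satisfy (C1) with $B=1$. Let $\Omega_m$ be the set of signed measures which they define.

\begin{thm}\label{th:marg}
{\rm(i)} There is an absolute constant $C$ such that, for all $n\ge4$, all $d$ and $m$, and every $P$ with uniform marginals,
\[
\sup_x\big|\Pr\big(W\le x\sqrt{|V|}\big)-\Phi(x)\big|\le C\Big(\frac1m+\frac{dm}{n^2}\Big)^{1/5}.
\]

{\rm(ii)} Let $P$ have a density bounded below by $\alpha>0$, where $P$, $\alpha$, $d$ and $m$ may depend on $n$. If $k=O(\alpha n)$ and $n\chi^2(\Omega_m,P)/\sqrt k\to\infty$, the power tends to 1.
\end{thm}

\begin{proof}
(i) We have $\tr\Sigma=1-1/m\ge\frac12$. Each of the $d$ diagonal blocks of $\Sigma$ has norm $1/(dm)$, so $\|\Sigma\|\le1/m$. If the eigenvalues which are at least $1/n$ sum to at least $\frac14$, there are at least $m/4$ of them, and $k_n\ge m/4$. Otherwise the remaining eigenvalues, at most $dm$ in number, sum to at least $\frac14$. The Cauchy--Schwarz inequality then gives $k_n\ge n^2/(16dm)$. Apply Theorem \ref{th:main}.

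(ii) The values of $f$ lie in the subspace where each block sums to zero. On it, comparison with the uniform law gives $\Sigma\succeq(\alpha/k)I$. By \eqref{eq:dual} and \eqref{eq:Delta},
\[
\Delta\ge\frac n{1+k/(\alpha n)}\cdot\frac{\chi^2(\Omega_m,P)}{1+\chi^2(\Omega_m,P)} .
\]
Since $k_n\le k=O(n)$, Theorem \ref{th:power} applies.
\end{proof}

\begin{rem}
For fixed $d$, the range $m=o(n^2)$ is the largest possible. Let $P$ be uniform on the cube and let $m\ge cn^2$ with $c>0$. With probability bounded away from zero, no two observations share an interval in any coordinate. On this event the Gram matrix, and hence $(W,V)$, takes a single value. So the limit cannot be normal.
\end{rem}

\begin{rem}
Grouping can be avoided altogether. Take $f_{j,r}(x)=\cos(\pi rx_j)/(r\sqrt d)$ for $j\le d$ and all $r\ge1$. These functions satisfy (C1) with $B=2$, and their means vanish exactly when the marginals are uniform. Under $H_0$ the first diagonal block of $\Sigma$ has eigenvalues $1/(2dr^2)$, so $k_n\ge\lfloor\sqrt{n/(2d)}\rfloor$ by the min-max principle. By Theorem \ref{th:main}, the error in the level is at most $C(d/n)^{1/10}$ for every joint law with uniform marginals. By Theorem \ref{th:power}, the test is consistent against every fixed law with a non-uniform marginal.
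\end{rem}

\end{document}
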